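\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{scheme}{Scheme}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Emin}{E_{\min}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator*{\Lim}{Lim}

\begin{document}
\title{Universal Joint Source--Channel Coding with Side Information: The Exact Energy of Linear Distortion Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
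\maketitle

\begin{abstract}
A memoryless Gaussian vector source is sent over an infinite-bandwidth Gaussian channel whose noise level is unknown to the transmitter. Any number of receivers listen, each with its own noisy, jointly Gaussian side information. For unrestricted blocklength, we determine the minimum average energy with which the inverse distortion of every receiver grows linearly in the inverse noise level, with a prescribed slope, over all noise levels. The answer is the value of an infinite semidefinite program, and it is approached by transmitting multilinear forms of the source samples. For a scalar source and one receiver, ignorance of the side information alone, or of the noise level alone, costs nothing. We show that ignorance of both multiplies the energy by an explicit factor that rises to $\e$. For noiseless side information described by a graph, the minimum energy is given by the fractional clique cover number. For a scalar source and polynomial profiles of higher order, with the side-information quality unknown over a range, we find the energy up to an additive term that is bounded uniformly in the range.
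\end{abstract}

\section{Introduction}
\label{s:intro}

A battery-powered sensor is often heard by several parties. It knows neither how noisy their links are nor what they have learned from their own measurements, and it must serve all of them with one transmission. We ask how much energy these two kinds of ignorance cost.

In the simplest model, $k$ independent standard Gaussian samples are sent with energy $E$ per sample over an infinite-bandwidth additive white Gaussian noise (AWGN) channel of two-sided spectral density $N/2$. Put $Q \triangleq 2/N$. The receiver holds jointly Gaussian side information (SI), which by itself leaves a mean squared error $s$. If $N$ is known and $k\to\infty$, the least distortion is
\begin{align}
\label{eq:opta}
    D = s\,\e^{-EQ},
\end{align}
whether or not the transmitter sees the SI \cite{Wyner78,SVZ}.

For an unknown $N$, K\"oken and Tuncel \cite{KT} proposed to prescribe a distortion for every noise level and to minimize the energy. The usual prescriptions are the polynomial profiles
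\begin{align}
\label{eq:profile}
    D \le s\,\cF_L(Q) \quad \forall Q>0, \qquad \cF_L(Q) \triangleq \frac{1}{1+(E_0Q)^L},
\end{align}
where $E_0>0$ and $L \ge 1$. Without SI ($s=1$), they showed that linear modulation is optimal for $L=1$, and they bounded the energy for $L=2$. Baniasadi and Tuncel \cite{BT20} (see also \cite{BKT}) tightened these bounds. The lower bounds in these works come from the broadcast converses of Reznic \emph{et al.} \cite{RFZ} and Tian \emph{et al.} \cite{TDS}. Lev and Khina \cite{LK} built schemes for \eqref{eq:profile} from layers of modulo-lattice modulation (MLM), and suggested carrying them over to receivers with SI of unknown quality, a setting studied by Baniasadi and Tuncel \cite{BT21}.

With SI, the case $L=1$ is already difficult. Energy $E_0$ is necessary, by \eqref{eq:opta} with $Q\to0$. It is also sufficient if the transmitter knows $N$, again by \eqref{eq:opta}, or if it sees the SI, since it can then modulate the residual linearly. If it has neither, linear modulation of the source takes energy $E_0/s$, most of which is spent on what the receiver already knows. The MLM scheme of Kochman and Zamir \cite{KZ} and the related scheme of Wilson \emph{et al.} \cite{WNC} avoid this waste, and MLM is asymptotically robust at high signal-to-noise ratio. Both break down above a design noise level. Several receivers with different SI add a further difficulty \cite{NTG}, of which index coding \cite{BBJK} is the standard example.

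In this work, we solve the problem for linear profiles. The energy is constrained on average, blocklength and bandwidth are unrestricted, and the profile is to be met in the limit at every noise level. Th.~\ref{thm:main} gives the minimum energy for a Gaussian vector source and any family of receivers with noisy jointly Gaussian SI. No ordering among the receivers is assumed. For \eqref{eq:profile} with $L=1$ it yields
\begin{align}
\label{eq:price}
    \Emin = \frac{E_0}{p\,s\,(1-s)^{p-1}}, \qquad p = \lfloor 1/s \rfloor .
\end{align}
Thus the absence of a loss in Gaussian Wyner--Ziv coding does not survive an unknown noise level. The loss grows to a factor of $\e$, or $4.34$~dB, as the SI improves.

We prove two further results. If the source components are independent and each receiver knows some of them exactly, as specified by a graph, then the energy of the linear profile is $E_0$ times the fractional clique cover number of the graph (Th.~\ref{thm:graph}). This can exceed the energy needed at any single noise level by an arbitrarily large factor. If the source is scalar, $L>1$, and \eqref{eq:profile} is required for all $s\in[1/T,1]$, then the energy is $c_LE_0\log T+O(1)$ with an explicit $c_L$ (Th.~\ref{thm:range}).

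The main contribution is the converse. For one fixed code, a Hermite expansion gives the slope of the distortion at $Q=0$. That slope says nothing about long codes at a fixed $Q>0$, however small: digital codes attain \eqref{eq:opta} at any design level. We show that the same constraint nevertheless holds when the blocklength tends to infinity first. The proof conditions on a weak observation of the transmitted signal, as in the pinning technique \cite{Montanari,EAM}. This makes estimates based on independent observations almost orthogonal, so an Efron--Stein decomposition \cite{ES} exists in the limit. Gleason's theorem \cite{Gleason} then joins the decompositions that belong to different receivers.

The model is stated in Sec.~\ref{s:problem}, and Secs.~\ref{s:immse} and \ref{s:frames} recall the tools we need. Sec.~\ref{s:main} presents the scheme and the theorems, and Sec.~\ref{s:numeric} evaluates \eqref{eq:price}. Secs.~\ref{s:summary} and \ref{s:future} discuss the scope of the results and open questions. The longer proofs are in the appendices.

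\subsection{Notation}

Logarithms are natural, $(\cdot)^\dagger$ is the transpose, and $\preceq$ is the positive semidefinite order. We write $\mmse(S|V)\triangleq\EE\|S-\EE[S|V]\|^2$. For matrices $K,A\succeq0$, let
\begin{align*}
    \Phi(K,A)\triangleq K(I+AK)^{-1},
\end{align*}
which equals $(K^{-1}+A)^{-1}$ if $K$ is invertible. This is the error covariance of a Gaussian vector of covariance $K$ that is observed through $A^{1/2}$ in unit noise. It satisfies $0\preceq\Phi\preceq K$, and its differential in $A$ is $-\Phi\,(dA)\,\Phi$.

\section{Problem Statement}
\label{s:problem}

\textit{Source.} The source $X=(X_1,\dots,X_k)$ consists of independent standard Gaussian vectors in $\reals^d$. Other covariances reduce to this case by a change of coordinates.

\textit{Side information.} A receiver holds $U=(U_1,\dots,U_k)$, where the pairs $(X_i,U_i)$ are independent, identically distributed and jointly Gaussian. We replace $U_i$ by the sufficient statistic $\EE[X_i|U_i]$. Then $U_i$ has a covariance $R$ with $0\preceq R\preceq I$, and $X_i-U_i$ is independent of $U_i$ with covariance $K=I-R$. We call $R$ the \emph{quality} of the SI, and we call the SI \emph{noisy} if $R\prec I$.

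\textit{Transmitter.} The transmitter sends $S=f(X,\omega)$, the coefficient vector of a waveform in an orthonormal basis. Its dimension is finite but unrestricted. The variable $\omega$ is a dither, shared with the receivers and independent of the source, the SI and the noise. The energy of the code is $\EE\|S\|^2/k$.

\textit{Channel.} After scaling, the output at noise level $N=2/Q$ is
\begin{align*}
    Y_Q=\sqrt Q\,S+Z,
\end{align*}
where $Z$ is an independent standard Gaussian vector.

\textit{Distortion.} A receiver knows its own $R$ and $Q$ and forms $\hat X_i=\EE[X_i|U,Y_Q,\omega]$. Its distortion matrix is
\begin{align*}
    \Sigma(R,Q)\triangleq\frac1k\sum_{i=1}^k\EE\big[(X_i-\hat X_i)(X_i-\hat X_i)^\dagger\big].
\end{align*}

\textit{Regime.} A \emph{profile} is a finite or infinite family of receivers $r$, each with a quality $R_r$ and a matrix function $\cD_r(Q)$. A receiver whose SI quality is unknown counts as one receiver for each possible quality. An energy $E$ is \emph{achievable} if there is a sequence of codes, indexed by $\nu$, whose energies have limit superior at most $E$ and for which
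\begin{align}
\label{eq:ach}
    \limsup_{\nu\to\infty}x^\dagger\Sigma_\nu(R_r,Q)x\le x^\dagger\cD_r(Q)x
    \qquad\forall r,\ \forall Q>0,\ \forall x\in\reals^d .
\end{align}
If a receiver wants only one coordinate, \eqref{eq:ach} is imposed only for the corresponding $x$. The infimum of the achievable energies is $\Emin$, with $\inf\emptyset=\infty$. Since \eqref{eq:ach} is pointwise in $Q$, each individual code may fail outside a range of noise levels, provided that these ranges exhaust $(0,\infty)$.

A profile is \emph{linear}, with slopes $A_r\succeq0$, if
\begin{align}
\label{eq:linear}
    \cD_r(Q)=\Phi(I-R_r,\,QA_r).
\end{align}
This asks that receiver $r$ do as well as if $A_r^{1/2}X_i$ were sent to it by linear modulation. The profile \eqref{eq:profile} with $L=1$ has $d=1$, $R=1-s$ and $A=E_0/s$.

\section{Background: Information and Estimation}
\label{s:immse}

For a given code and SI of quality $R$, define
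\begin{align*}
    m(R,Q)\triangleq\frac1k\mmse(S|U,Y_Q,\omega),\qquad
    \iota(R,Q)\triangleq\frac2k I(X;Y_Q|U,\omega).
\end{align*}
The function $m$ lies between zero and the energy. It is non-increasing in $Q$ and in $R$, since an observation of lower quality is a degraded version of one of higher quality.

\begin{thm}[\cite{GSV}]
\label{thm:immse}
If $\EE\|S\|^2<\infty$ and $(S,V)$ is independent of $Z$, then
$I(S;Y_Q|V)=\frac12\int_0^Q\mmse(S|V,Y_u)\,du$.
In particular, $\iota(R,Q)=\int_0^Qm(R,u)\,du$.
\end{thm}

The next lemma is the auxiliary-noise argument of \cite{RFZ}, in the form that we need.

\begin{lem}
\label{lem:increment}
Let $K=I-R$, $x\in\reals^d$ and $\delta>0$ with $\delta\,x^\dagger Kx<1$. Every code satisfies
\begin{align*}
    \iota(R,Q)-\iota(R+\delta Kxx^\dagger K,\,Q)\ \ge\ \delta\,x^\dagger\big(K-\Sigma(R,Q)\big)x .
\end{align*}
\end{lem}

\begin{IEEEproof}
Put $\tau=\delta/(1-\delta x^\dagger Kx)$, and let $V_i$ be $\sqrt\tau\,x^\dagger X_i$ plus independent standard Gaussian noise. The pair $(U,V)$ is SI of quality $R+\delta Kxx^\dagger K$. By the chain rule and the Gaussian maximum-entropy bound, the left side equals
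\begin{align*}
    \frac2kI(V;Y_Q|U,\omega)\ge\log\frac{1+\tau x^\dagger Kx}{1+\tau x^\dagger\Sigma x}
    \ge\frac{\tau\,x^\dagger(K-\Sigma)x}{1+\tau x^\dagger Kx}=\delta\,x^\dagger(K-\Sigma)x .
\end{align*}
\end{IEEEproof}

\section{Background: Frame Functions}
\label{s:frames}

A real function on the unit sphere of $\reals^n$ is a \emph{frame function} if its sum over an orthonormal basis is the same for all such bases.

\begin{thm}[Gleason \cite{Gleason}]
\label{thm:gleason}
For $n\ge3$, every non-negative frame function has the form $u\mapsto u^\dagger Mu$ for a symmetric matrix $M$.
\end{thm}

Constants are frame functions of this form, so the conclusion also holds for every bounded frame function.

\section{Main Results}
\label{s:main}

Both the scheme and the converse are expressed through the following class of functions.

\begin{defn}
A function $\xi$ of $0\preceq R\preceq I$ is \emph{admissible} if
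\begin{align}
\label{eq:admissible}
    \xi(R)=\sum_{p\ge1}\tr\big(\rho_pR^{\otimes p}\big),
\end{align}
where $\rho_p\succeq0$ acts on $(\reals^d)^{\otimes p}$ and $\xi(I)=\sum_p\tr\rho_p<\infty$. Its gradient is the symmetric matrix for which $y^\dagger\nabla\xi(R)y$ is the derivative of $\xi(R+\delta yy^\dagger)$ at $\delta=0$.
\end{defn}

The gradient exists for $R\prec I$, and for all $R$ if the sum is finite. For $d=1$, an admissible function is a power series with summable non-negative coefficients and no constant term. Diagonalizing the $\rho_p$ gives
\begin{align}
\label{eq:tensors}
    \xi(R)=\sum_{\ell}\big\langle w_\ell,R^{\otimes p_\ell}w_\ell\big\rangle,\qquad w_\ell\in(\reals^d)^{\otimes p_\ell}.
\end{align}

\begin{scheme}[Multilinear modulation]
\label{scheme}
The parameters are finitely many tensors $w_\ell$ and two positive integers $b$ and $t$.

\textit{\textbf{Graph:}} Take a bipartite graph of girth greater than $4t$, with $k$ source nodes and, for each $\ell$, $kb$ channel nodes of type $\ell$. A channel node of type $\ell$ has $p_\ell$ edges, labeled $1,\dots,p_\ell$. For each type and each of its labels, every source node meets exactly $b$ such edges.

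\textit{\textbf{Transmitter:}} For a channel node $f$ of type $\ell$ with neighbors $v_1,\dots,v_{p_\ell}$, in the order of the labels, sends
\begin{align*}
    S_f=b^{-1/2}\big\langle w_\ell,\ X_{v_1}\otimes\cdots\otimes X_{v_{p_\ell}}\big\rangle .
\end{align*}

\textit{\textbf{Receiver:}} Estimates $X_v$ from the SI and the channel outputs at the nodes within distance $2t$ of $v$.
\end{scheme}

The energy of this code is $\sum_\ell\|w_\ell\|^2$. For a scalar source, each channel symbol is a scaled product of source samples. The receiver uses its estimates of all the factors but one as a carrier for the remaining factor. The following lemma is proved in App.~\ref{app:scheme}.

\begin{lem}
\label{lem:scheme}
For every admissible $\xi$ there is a sequence of codes of Sch.~\ref{scheme}, of energy at most $\xi(I)$, with the following property. Let $Q>0$ and $R\prec I$ (or $R\preceq I$, if the sum \eqref{eq:admissible} is finite), and define
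\begin{align}
\label{eq:recursion}
    \Sigma^{(0)}=I-R,\qquad
    \Sigma^{(j+1)}=\Phi\big(I-R,\ Q\,\nabla\xi(I-\Sigma^{(j)})\big).
\end{align}
Then $\limsup_\nu x^\dagger\Sigma_\nu(R,Q)x\le x^\dagger\Sigma^{(j)}x$ for all $j$ and $x$.
\end{lem}

\begin{remark}[Origin of the scheme]
Sending products of symbols goes back to Sourlas \cite{Sourlas}. The recursion \eqref{eq:recursion} and the functions \eqref{eq:admissible} are familiar from spiked tensor models \cite{Lesieur,CMX}. We use a graph of large girth so that a moment calculation suffices.
\end{remark}

The converse says that, to first order in $Q$, any sequence of codes is dominated by multilinear modulation for all noisy SI at once. For a sequence of codes, define its \emph{initial slope}
\begin{align*}
    a(R,x)\triangleq\limsup_{Q\to0}\frac1Q\Big[x^\dagger(I-R)x-\limsup_{\nu\to\infty}x^\dagger\Sigma_\nu(R,Q)x\Big].
\end{align*}
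Note that the limit over the codes is taken first. The next theorem is proved in App.~\ref{app:converse}.

\begin{thm}
\label{thm:converse}
For every sequence of codes whose energies have limit superior at most $E<\infty$, there is an admissible $\xi$ with $\xi(I)\le E$ such that
\begin{align*}
    a(R,x)\le x^\dagger(I-R)\,\nabla\xi(R)\,(I-R)x\qquad\forall\,0\preceq R\prec I,\ \forall x\in\reals^d .
\end{align*}
\end{thm}

\subsection{Linear Profiles with Noisy Side Information}

\begin{thm}
\label{thm:main}
For any family of receivers with noisy SI, the minimum energy of the linear profile \eqref{eq:linear} is
\begin{align}
\label{eq:main}
    \Emin=\inf\big\{\xi(I):\ \xi\text{ admissible},\ \ \nabla\xi(R_r)\succeq A_r\ \ \forall r\big\}.
\end{align}
\end{thm}

\begin{IEEEproof}
If $\xi$ is feasible, then $\Sigma^{(1)}\preceq\cD_r(Q)$ for every $r$ and $Q$, so $\xi(I)$ is achievable by Lem.~\ref{lem:scheme}. Conversely, let $E$ be achievable and put $K=I-R_r$. Since $\Phi(K,QA_r)=K-QKA_rK+o(Q)$, we have $a(R_r,x)\ge x^\dagger KA_rKx$. As $K$ is invertible, the function $\xi$ of Th.~\ref{thm:converse} is feasible.
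\end{IEEEproof}

The objective and the constraints of \eqref{eq:main} are linear in the matrices $\rho_p$. The same proof gives the same value for any profile that allows at least the distortion \eqref{eq:linear} and agrees with it to first order at $Q=0$.

\begin{cor}
\label{cor:e}
For a scalar source and one receiver with $0<s\le1$, the minimum energy of \eqref{eq:profile} with $L=1$ is \eqref{eq:price}. The ratio $\Emin/E_0$ increases from $1$ to $\e$ as $s$ decreases from $1$ to $0$. Linear modulation is optimal if and only if $s\ge1/2$.
\end{cor}

\begin{IEEEproof}
The program is to minimize $\sum_p\rho_p$ subject to $\sum_p\rho_p\,p(1-s)^{p-1}\ge E_0/s$. An optimal solution puts all the weight on a maximizer of $p(1-s)^{p-1}$. This sequence does not decrease from $p$ to $p+1$ while $p+1\le1/s$, and does not increase afterwards. Hence $p=\lfloor1/s\rfloor$ is a maximizer, and $p=1$ is one exactly when $s\ge1/2$. The function $\max_p ps(1-s)^{p-1}$ is continuous and increases on each interval $[\frac1{p+1},\frac1p]$. At $s=1/p$ it equals $(1-1/p)^{p-1}$, which tends to $1/\e$.
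\end{IEEEproof}

\begin{remark}
The same choice of degree appears in growth codes \cite{Growth}, where it maximizes the probability that a parity check contains exactly one unknown symbol. Here it is optimal among all codes.
\end{remark}

\subsection{Linear Profiles with Noiseless Side Information}

Let $\cG$ be an undirected graph on $\{1,\dots,d\}$. Its \emph{fractional clique cover number} $\bar\chi_f(\cG)$ is the least total of non-negative weights on its cliques such that the cliques through each vertex have total weight at least one. The following theorem is proved in App.~\ref{app:graph}.

\begin{thm}
\label{thm:graph}
Suppose that the SI of receiver $j$ consists of the source coordinates of the neighbors of $j$ in $\cG$, and that it must estimate coordinate $j$ with distortion at most $1/(1+E_0Q)$ for all $Q>0$. Then
\begin{align*}
    \Emin=\bar\chi_f(\cG)\,E_0 .
\end{align*}
If $d$ is a power of four, there is a graph for which $\Emin\ge\sqrt d\,E_0$, although energy $(1+\log_2d)E_0$ suffices at any one known noise level.
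\end{thm}

Index codes can be far shorter than clique covers \cite{BKL}. The theorem shows that none of this advantage remains when the linear profile is required at all noise levels. The same graph parameter governs index codes in which a receiver may read only as many symbols as it demands \cite{NKLD}. No restriction on the receivers is imposed here.

\begin{remark}[Determinant modulation]
Tensors other than plain products are useful as well. Suppose that for every unit vector $u$ there is a receiver with $R=I-uu^\dagger$, which wants $u^\dagger X_i$ with distortion $1/(1+E_0Q)$. Linear modulation needs energy $dE_0$. The antisymmetric tensor of order $d$ gives $\xi(R)=E_0\det R$, whose gradient at $I-uu^\dagger$ is $E_0uu^\dagger$. By Lem.~\ref{lem:scheme}, sending determinants of $d$ source vectors serves all these receivers with energy $E_0$, which is what one of them needs alone.
\end{remark}

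\subsection{Polynomial Profiles with Side Information of Unknown Quality}

When the SI quality is itself uncertain over a wide range, ignorance of the noise level adds only a bounded amount of energy. The proof is in App.~\ref{app:range}.

\begin{thm}
\label{thm:range}
Let $d=1$, $L>1$ and $T\ge1$, and require \eqref{eq:profile} for every $s\in[1/T,1]$. With $c_L\triangleq(L-1)^{1-1/L}/L$,
\begin{align*}
    c_L\log T\ \le\ \frac{\Emin}{E_0}\ \le\ c_L\left[\log\Big(1+\frac{T}{c_L^L}\Big)+\frac{\pi}{\sin(\pi/L)}\right].
\end{align*}
The lower bound already follows from the requirement at a single noise level.
\end{thm}

For the quadratic profile, this gives $\Emin=\frac12E_0\log T+O(1)$ as $T\to\infty$.

\section{Numerical Evaluation}
\label{s:numeric}

Table~\ref{tab} evaluates \eqref{eq:price}. The energy of linear modulation grows without bound as the SI improves, whereas the minimum energy is within $0.25$~dB of its limit already at $s=1/10$.

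\begin{table}[h]
\centering
\caption{Energy of the linear profile for one receiver, in units of $E_0$}
\label{tab}
\begin{tabular}{l|ccccccc}
Residual variance $s$ & $1$ & $1/2$ & $1/3$ & $1/5$ & $1/10$ & $1/100$ & $\to0$\\ \hline
Linear modulation & $1$ & $2$ & $3$ & $5$ & $10$ & $100$ & $\infty$\\
Minimum energy & $1$ & $2$ & $2.250$ & $2.441$ & $2.581$ & $2.705$ & $\e$\\
Minimum energy [dB] & $0$ & $3.01$ & $3.52$ & $3.88$ & $4.12$ & $4.32$ & $4.34$
\end{tabular}
\end{table}

\section{Summary and Discussion}
\label{s:summary}

We determined the minimum energy of linear profiles for Gaussian sources with arbitrary noisy Gaussian SI, and with noiseless SI given by a graph. The optimal codes use no quantizer and have no design noise level. The converses also hold under any bandwidth constraint, so they limit the robustness of MLM and of every other hybrid scheme.

The converse for linear profiles draws its strength from arbitrarily large noise levels. If $N$ is known to lie in a bounded range, the energy can be smaller, as \eqref{eq:opta} shows for a single level. Our results also leave open the exact energy of the quadratic profile without SI, studied in \cite{KT,BT20,LK}, because the initial slope of that profile is zero.

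\section{Future Research}
\label{s:future}

The proof of Th.~\ref{thm:converse} uses compactness and gives no rate. It would be useful to know how wide the range of noise levels must be before the loss in Cor.~\ref{cor:e} is nearly attained.

Sch.~\ref{scheme} uses a bandwidth expansion that grows along the sequence of codes. We do not know the least expansion with which \eqref{eq:main} can be approached.

Finally, the converse splits a Gaussian vector into independent parts in many different ways. An analogue for other memoryless sources would need a substitute for this step.

\appendices

\section{Proof of Lem.~\ref{lem:scheme}}
\label{app:scheme}

\textit{The graph.} Start from the multigraph with one source node and $b$ channel nodes of each type $\ell$, each joined to the source node by $p_\ell$ labeled edges. Given a multigraph with edge set $\mathcal E$, form a cover whose nodes are the pairs $(z,a)$, with $z$ a node and $a\in\mathbb Z_2^{\mathcal E}$. An edge $e=\{z,z'\}$ joins $(z,a)$ to $(z',a+1_e)$. The cover inherits the types, labels and degrees.

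A cycle in the cover projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. Repeating the construction gives any required girth.

Code $\nu$ uses the first $\nu$ tensors in \eqref{eq:tensors} (all of them, if there are fewer), $t=\nu$, and a value $b\ge\nu$ chosen below.

\textit{The estimates.} Let $v$ be a source node, and let $g$ be one of its neighbors or the symbol $\emptyset$. Put $\cO^0_{v\to g}=U_v$. Let $\cO^{j+1}_{v\to g}$ consist of $U_v$ and, for every neighbor $f\ne g$ of $v$, the output $Y_f$ and the observations $\cO^j_{u\to f}$ of the other neighbors $u$ of $f$. Let $\hat X^j_{v\to g}=\EE[X_v|\cO^j_{v\to g}]$, and let $R^j_{v\to g}$ be its covariance. We show by induction that, for each fixed $j$,
\begin{align}
\label{eq:induction}
    I-R^j_{v\to g}\preceq\Sigma^{(j)}+o(1)I
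\end{align}
as $\nu\to\infty$, uniformly in $v$ and $g$. The case $g=\emptyset$ is the lemma. For $j=0$ there is equality.

Assume \eqref{eq:induction} for $j$, and let $\nu>j$. By the girth condition, the pairs $(X_u,\hat X^j_{u\to f})$, for $f$ adjacent to $v$ and $u\neq v$ adjacent to $f$, depend on disjoint subtrees. These pairs, the pair $(X_v,U_v)$ and the noises $Z_f$ are therefore mutually independent.

Write $S_f=b^{-1/2}h_f^\dagger X_v$, where $h_f\in\reals^d$ is the contraction of $w_\ell$ with the other source vectors at $f$. Let $\hat h_f$ be the same contraction with their estimates $\hat X^j_{u\to f}$. A conditional mean satisfies $\EE[\hat XX^\dagger]=\EE[\hat X\hat X^\dagger]$, so
\begin{align*}
    \EE[\hat h_fh_f^\dagger]=\EE[\hat h_f\hat h_f^\dagger]\triangleq\Gamma_f,\qquad
    y^\dagger\Gamma_fy=\big\langle w_\ell,(M_1\otimes\cdots\otimes M_{p_\ell})w_\ell\big\rangle .
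\end{align*}
Here $M_i=yy^\dagger$ in the position of $v$, and $M_i=R^j_{u\to f}$ in the position of $u$.

With all sums over the neighbors $f\ne g$ of $v$, put $A=\frac Qb\sum_f\Gamma_f$ and form the matched-filter output
\begin{align*}
    T_v\triangleq\sqrt{\tfrac Qb}\sum_fY_f\hat h_f
    =AX_v+\tfrac Qb\sum_f\big(\hat h_fh_f^\dagger-\Gamma_f\big)X_v+\sqrt{\tfrac Qb}\sum_fZ_f\hat h_f .
\end{align*}
The last two terms are uncorrelated with each other and with $(X_v,U_v)$. The last has covariance $A$. The summands of the middle term are uncorrelated, and the Cauchy--Schwarz and Jensen inequalities give
$\EE\big[\|\hat h_f\|^2\|h_f\|^2\big]\le\|w_\ell\|^4\big(\EE\|X_1\|^4\big)^{p_\ell-1}$.
Hence the middle term has second moment at most $C_\nu Q^2/b$, where $C_\nu$ depends only on $d$ and the tensors in use. Choose $b\ge\nu C_\nu$.

Let $K=I-R$ and $\Phi=\Phi(K,A)$, so that $(I-\Phi A)K=\Phi$. The estimate $U_v+\Phi\,(T_v-AU_v)$ has error covariance
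\begin{align}
\label{eq:onestep}
    (I-\Phi A)K(I-A\Phi)+\Phi A\Phi+o(1)=\Phi(K,A)+o(1),
\end{align}
and the conditional mean $\hat X^{j+1}_{v\to g}$ does at least as well.

It remains to bound $A$ from below. Keep only the types $\ell\le\ell_0$. Each type and label occurs $b$ or $b-1$ times in the sum. Tensor products of positive semidefinite matrices are monotone and continuous in each factor. By \eqref{eq:induction}, we may thus replace every $R^j_{u\to f}$ by $I-\Sigma^{(j)}$ at a loss of $o(1)$. The sum over the labels is then the product rule for the gradient of the $\ell$th term of \eqref{eq:tensors}. Since $\ell_0$ is arbitrary,
\begin{align*}
    A\succeq Q\nabla\xi(I-\Sigma^{(j)})-o(1)I.
\end{align*}
This gradient is finite, because either the sum is finite or $\Sigma^{(j)}\succ0$. As $\Phi(K,\cdot)$ is decreasing and Lipschitz, \eqref{eq:onestep} gives \eqref{eq:induction} for $j+1$. \hfill\IEEEQED

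\section{Proof of Th.~\ref{thm:converse}}
\label{app:converse}

\subsection{Approximate Orthogonality}

Estimates of $S$ from independent observations are uncorrelated. Conditioning on a channel output destroys the independence. The next lemma shows that the conclusion survives approximately if the estimation error varies little over a wide range of noise levels.

\begin{lem}
\label{lem:orth}
Consider a code of energy at most $E$. Let $V_0,V_1,V_2,\omega$ be mutually independent, and let them, together with $S$, be independent of the channel noise. Fix $\epsilon,Q>0$, and put
\begin{gather*}
    W=(\omega,Y_\epsilon),\qquad \mu(u)=\tfrac1k\mmse(S|V_0,Y_u,\omega),\\
    g_0=\EE[S|W,V_0],\qquad g_i=\EE[S|W,V_0,V_i]\quad(i=1,2).
\end{gather*}
Then
\begin{align*}
    \frac1k\Big|\EE\langle g_1,g_2\rangle-\EE\|g_0\|^2\Big|\le\sqrt{E\eta},
    \qquad\eta\triangleq\mu(\epsilon)-\mu(\epsilon+Q)+\frac{\epsilon E}Q .
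\end{align*}
\end{lem}

\begin{IEEEproof}
Draw $\tilde V_2$ from the conditional law of $V_2$ given $(W,V_0,V_1)$, using fresh randomness. Then $(W,V_0,V_1,\tilde V_2)$ has the law of $(W,V_0,V_1,V_2)$, and $\tilde V_2$ is conditionally independent of $S$ given $(W,V_0,V_1)$. Hence $\EE[S|W,V_0,\tilde V_2]=\EE[g_1|W,V_0,\tilde V_2]$, and Pythagoras' theorem gives
\begin{align}
\label{eq:pyth}
    \EE\big\|\EE[g_1|W,V_0,V_2]-g_0\big\|^2=k\mu(\epsilon)-\mmse(S|W,V_0,\tilde V_2).
\end{align}

The variable $\tilde V_2$ carries little information about $S$:
\begin{align}
\label{eq:little}
    I(S;\tilde V_2|W,V_0)\le I(V_1;V_2|W,V_0)\le I(V_1;Y_\epsilon|\omega,V_0,V_2)\le\frac{k\epsilon E}2 .
\end{align}
The first step is data processing. The second is the chain rule together with $I(V_1;V_2|\omega,V_0)=0$. The third is data processing through $S$ and Th.~\ref{thm:immse}.

Now let $Y'=\sqrt Q\,S+Z'$ with new independent noise. Outputs with independent noises and parameters $\epsilon$ and $u$ are together equivalent to one output with parameter $\epsilon+u$. Therefore, by Th.~\ref{thm:immse} and \eqref{eq:little},
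\begin{align*}
    \frac{kQ}2\mu(\epsilon+Q)&\le I(S;Y'|W,V_0)\\
    &\le I(S;\tilde V_2|W,V_0)+I(S;Y'|W,V_0,\tilde V_2)\\
    &\le\frac{k\epsilon E}2+\frac Q2\mmse(S|W,V_0,\tilde V_2).
\end{align*}
So \eqref{eq:pyth} is at most $k\eta$. Finally,
$\EE\langle g_1,g_2\rangle-\EE\|g_0\|^2=\EE\big\langle\EE[g_1|W,V_0,V_2]-g_0,\ g_2\big\rangle$
and $\EE\|g_2\|^2\le kE$. The Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

\subsection{Passing to the Limit}

Fix a sequence of codes as in the theorem. Discarding finitely many, assume that all the energies are at most $E+1$. Let $\Lim$ denote the limit along a fixed free ultrafilter. It is defined for every bounded sequence, is linear and order preserving, commutes with continuous functions, and lies between the limit inferior and the limit superior. Define
\begin{align*}
    \bar m(R,Q)=\Lim_\nu m_\nu(R,Q),\qquad
    \bar m(R)=\lim_{Q\downarrow0}\bar m(R,Q),\qquad
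    \zeta(R)=\bar m(0)-\bar m(R).
\end{align*}
The second limit exists by monotonicity. The function $\zeta$ is non-decreasing, with $\zeta(0)=0$ and $\zeta(I)\le E$.

By Th.~\ref{thm:immse}, $Qm_\nu(R,Q)\le\iota_\nu(R,Q)\le\epsilon(E+1)+Qm_\nu(R,\epsilon)$ for $0<\epsilon<Q$. Hence $\bar m(R,Q)\le Q^{-1}\Lim_\nu\iota_\nu(R,Q)\le\bar m(R)$, and the middle term tends to $\bar m(R)$ as $Q\to0$. Dividing Lem.~\ref{lem:increment} by $Q$ and passing to the limit gives
\begin{align}
\label{eq:slope}
    \zeta(R+\delta Kxx^\dagger K)-\zeta(R)\ge\delta\,a(R,x)
\end{align}
for all $0\preceq R\preceq I$, all $x$ and all small $\delta>0$, where $K=I-R$. It therefore suffices to show that $\zeta$ agrees on $\{R\prec I\}$ with an admissible $\xi$ such that $\xi(I)\le E$.

Realize each source vector as the first $d$ coordinates of $\beta(1)$, where $\beta$ is a standard Brownian motion in $\reals^{d+2}$, with independent copies for the $k$ vectors. The two extra coordinates are auxiliary. A \emph{view} is a function $P$ from $[0,1)$ to the orthogonal projections of $\reals^{d+2}$ that is constant on the dyadic intervals of some order. It reveals $U_P=\int_0^1P\,d\beta$ for each of the $k$ copies.

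The remainder $\beta(1)-U_P$ is independent of $U_P$. So $U_P$ is SI whose quality $R_P$ is the leading $d\times d$ block of $\int_0^1P$. Two views \emph{commute} if their values commute at every time, and then their product is a view.

\begin{lem}
\label{lem:gram}
There are a real Hilbert space and vectors $G(P)$ in it, one for each view, such that
\begin{align*}
    \langle G(P),G(P')\rangle=\zeta(R_{PP'})\qquad\text{whenever $P$ and $P'$ commute.}
\end{align*}
\end{lem}

\begin{IEEEproof}
For code $\nu$ and $\epsilon=1/i$, put $\gamma_P=\EE[S|\omega,Y_\epsilon,U_P]-\EE[S|\omega,Y_\epsilon]$. The kernel
\begin{align*}
    \kappa(P,P')=\Lim_i\Lim_\nu\tfrac1k\EE\langle\gamma_P,\gamma_{P'}\rangle
\end{align*}
is positive semidefinite on the set of all views. It is therefore the Gram kernel of some vectors $G(P)$.

Let $P$ and $P'$ commute. The views $PP'$, $P-PP'$ and $P'-PP'$ have orthogonal ranges at every time, so they reveal independent variables $V_0,V_1,V_2$. We have $U_P=V_0+V_1$, and $\beta(1)-U_P$ is independent of $(V_0,V_1)$. Conditioning on $(V_0,V_1)$ thus gives the same estimate of $S$ as conditioning on $U_P$, and likewise for $P'$.

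By Lem.~\ref{lem:orth} with $Q=\sqrt\epsilon$, the quantity $\frac1k\EE\langle\gamma_P,\gamma_{P'}\rangle$ differs from
\begin{align*}
    \tfrac1k\EE\|\gamma_{PP'}\|^2=m_\nu(0,\epsilon)-m_\nu(R_{PP'},\epsilon)
\end{align*}
by at most $\sqrt{(E+1)\eta}$, where
$\eta=m_\nu(R_{PP'},\epsilon)-m_\nu(R_{PP'},\epsilon+\sqrt\epsilon)+\sqrt\epsilon\,(E+1)$.
In the iterated limit, the displayed quantity tends to $\zeta(R_{PP'})$ and $\eta$ tends to zero.
\end{IEEEproof}

\subsection{Commuting Qualities}

Let $n$ be a power of two. A \emph{grid} of order $n$ assigns an orthonormal basis of $\reals^{d+2}$ to each dyadic interval $J$ of length $1/n$. Its \emph{cells} are the pairs $(J,u)$ with $u$ in the basis of $J$, and $u$ is the \emph{direction} of the cell. We identify a set $\cB$ of cells with the view $\sum_{(J,u)\in\cB}uu^\dagger1_J$. These views commute, and their products are intersections. Define
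\begin{align*}
    H_\cA=\sum_{\cB\subseteq\cA}(-1)^{|\cA\setminus\cB|}G(\cB),
    \qquad\text{so that}\qquad G(\cB)=\sum_{\cA\subseteq\cB}H_\cA .
\end{align*}

The vectors $H_\cA$ of one grid are mutually orthogonal. Indeed, suppose that a cell lies in $\cA\setminus\cA'$, and expand $\langle H_\cA,H_{\cA'}\rangle$ by Lem.~\ref{lem:gram}. Adding this cell to $\cB$, or removing it, reverses the sign of a term without changing $\cB\cap\cB'$. Consequently,
\begin{align}
\label{eq:weights}
    \zeta(R_\cB)=\sum_{\cA\subseteq\cB}\|H_\cA\|^2,\qquad
    \|H_\cA\|^2=\sum_{\cB\subseteq\cA}(-1)^{|\cA\setminus\cB|}\zeta(R_\cB),\qquad
    \sum_\cA\|H_\cA\|^2\le E.
\end{align}
For a given $n$, the norm $\|H_\cA\|$ depends only on the list of directions of the cells of $\cA$, and not on their intervals.

\begin{lem}
\label{lem:series}
For every orthonormal basis $u_1,\dots,u_d$ of $\reals^d$ there are $c_\alpha\ge0$, $\alpha\in\{0,1,\dots,\infty\}^d$, with $\sum_\alpha c_\alpha\le E$, such that
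\begin{align}
\label{eq:series}
    \zeta\Big(\sum_jq_ju_ju_j^\dagger\Big)=\sum_\alpha c_\alpha\prod_jq_j^{\alpha_j}\qquad\forall q\in[0,1]^d.
\end{align}
Here $0^0=1$, $1^\infty=1$, and $q_j^\infty=0$ for $q_j<1$.
\end{lem}

\begin{IEEEproof}
Use this basis, completed by the auxiliary coordinates, on every interval. Let $c^{(n)}_\alpha$ be the sum of $\|H_\cA\|^2$ over the sets that consist of $\alpha_j$ cells of direction $u_j$ for each $j\le d$. If all $nq_j$ are integers, then by \eqref{eq:weights} the left side of \eqref{eq:series} equals
\begin{align*}
    \sum_\alpha c_\alpha^{(n)}\prod_j\binom{nq_j}{\alpha_j}\Big/\binom n{\alpha_j}.
\end{align*}
The $j$th ratio is one if $q_j=1$. If $q_j<1$, it is at most $q_j^{\alpha_j}$ and tends to $q_j^{\alpha_j}$ for each fixed $\alpha_j$. In both cases its difference from $q_j^{\alpha_j}$ tends to zero uniformly in $\alpha_j\le n$.

The measures $c^{(n)}$ have mass at most $E$ on the countable compact space $\{0,1,\dots,\infty\}^d$, on which $\alpha\mapsto\prod_jq_j^{\alpha_j}$ is continuous. A weak subsequential limit $c$ therefore satisfies \eqref{eq:series} at all dyadic $q$. For a general $q$, approximate the coordinates smaller than one by dyadic numbers from above and from below. The right side is continuous in these coordinates and the left side is monotone, so \eqref{eq:series} holds at $q$.
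\end{IEEEproof}

For $d=1$ this proves the theorem. For $d>1$ we must show that the series of the different bases come from a single family of positive semidefinite matrices.

\subsection{General Qualities}

Fix $p\ge1$ and disjoint dyadic intervals $I_1,\dots,I_p$ of a common length $\lambda$. For projections $P_1,\dots,P_p$ and a power of two $n\ge1/\lambda$, put
\begin{align*}
    \Lambda_n(P_1,\dots,P_p)=\sum_{J_1\subseteq I_1,\dots,J_p\subseteq I_p}\ \ \sum_{C\subseteq\{1,\dots,p\}}(-1)^{p-|C|}\,G\Big(\sum_{i\in C}P_i1_{J_i}\Big),
\end{align*}
where the $J_i$ are dyadic intervals of length $1/n$. We write a unit vector $u$ in place of the projection $uu^\dagger$.

Consider a grid of order $n'\ge n$ that uses one eigenbasis of $P_i$ throughout $I_i$. By inclusion--exclusion, $\Lambda_n(P_1,\dots,P_p)$ is the sum of $H_\cA$ over the sets $\cA=\cA_1\cup\dots\cup\cA_p$ of the following form:
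\begin{itemize}
\item[($*$)] each $\cA_i$ is non-empty, its directions lie in the range of $P_i$, and its intervals lie in a single dyadic subinterval of $I_i$ of length $1/n$.
\end{itemize}

\textit{Convergence.} In the grid of order $n'$, the family ($*$) for $n'$ is contained in the family for $n$. Hence $\|\Lambda_n-\Lambda_{n'}\|^2=\|\Lambda_n\|^2-\|\Lambda_{n'}\|^2$. So $\Lambda_n$ converges to a vector $\Lambda$ with $\|\Lambda\|^2\le E$. If each $u_i$ ranges over its own fixed orthonormal basis, the vectors $\Lambda(u_1,\dots,u_p)$ are mutually orthogonal, because their families ($*$) are disjoint.

\textit{Frame property.} Fix unit vectors $u_2,\dots,u_p$ and an orthonormal basis for $I_1$, and take $n'=n$. By ($*$), the difference
\begin{align*}
    \Lambda_n(I,u_2,\dots,u_p)-\sum_{u\text{ in the basis}}\Lambda_n(u,u_2,\dots,u_p)
\end{align*}
is a sum of at most $2^{d+2}(n\lambda)^p$ orthogonal vectors $H_\cA$, each with $|\cA|\ge p+1$.

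The cells of such a set within each $I_i$ have distinct directions. Moving each cell independently within its $I_i$ thus produces $(n\lambda)^{|\cA|}$ different sets of the same grid, all with the same norm. By \eqref{eq:weights}, $\|H_\cA\|^2\le E(n\lambda)^{-p-1}$. The difference therefore tends to zero, and $\sum_u\Lambda(u,u_2,\dots,u_p)$ does not depend on the basis. The same holds in each argument.

\textit{Linearity.} For every vector $z$ of the Hilbert space, $u\mapsto\langle z,\Lambda(u,u_2,\dots,u_p)\rangle$ is a bounded frame function in dimension $d+2\ge3$. By Th.~\ref{thm:gleason}, it is a linear function of $uu^\dagger$. So $\Lambda$ respects, in each argument, every linear relation among rank-one projections. Choose a basis of the symmetric matrices that consists of such projections, and expand one argument at a time. This gives a multilinear map $\Psi$ on symmetric matrices with
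\begin{align*}
    \Psi(u_1u_1^\dagger,\dots,u_pu_p^\dagger)=\Lambda(u_1,\dots,u_p)
\end{align*}
for all unit vectors. Expanding each $M_i$ in its eigenbasis and using the orthogonality noted above, we obtain
\begin{align}
\label{eq:square}
    \|\Psi(M_1,\dots,M_p)\|^2=\big\langle\Psi(M_1^2,\dots,M_p^2),\ \Psi(I,\dots,I)\big\rangle .
\end{align}

\textit{Positivity.} Let $u_0$ be the unit vector of an auxiliary coordinate. A cell of direction $u_0$ does not affect $R_\cB$. By the second identity in \eqref{eq:weights}, $H_\cA=0$ whenever $\cA$ contains such a cell. Hence $\Psi$ vanishes whenever one of its arguments is $u_0u_0^\dagger$.

For $x\in\reals^d\subset\reals^{d+2}$, put $M(x)=xu_0^\dagger+u_0x^\dagger$. This matrix is linear in $x$, so there is a linear map $\Theta$ on $(\reals^d)^{\otimes p}$ with
\begin{align*}
    \Theta(x_1\otimes\cdots\otimes x_p)=\Psi\big(M(x_1),\dots,M(x_p)\big).
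\end{align*}
For a unit vector $x$ we have $M(x)^2=xx^\dagger+u_0u_0^\dagger$. Applying \eqref{eq:square} once to the $M(x_i)$ and once to the $x_ix_i^\dagger$ gives
\begin{align}
\label{eq:norms}
    \|\Theta(x_1\otimes\cdots\otimes x_p)\|^2=\|\Lambda(x_1,\dots,x_p)\|^2
\end{align}
for unit vectors $x_i\in\reals^d$. Define $\rho_p=\Theta^*\Theta/(p!\,\lambda^p)\succeq0$.

\textit{Identification.} Let $R=\sum_jq_ju_ju_j^\dagger\prec I$ be a spectral decomposition. On $[0,1)^d$, the right side of \eqref{eq:series} is an ordinary convergent power series $\varphi(q)$ with $\varphi(0)=0$. By \eqref{eq:weights}, $\|\Lambda_n(u_{j_1},\dots,u_{j_p})\|^2$ is $(n\lambda)^p$ times the mixed forward difference of $\varphi$ at zero, with step $1/n$, in the coordinates $j_1,\dots,j_p$. Thus
\begin{align*}
    \|\Lambda(u_{j_1},\dots,u_{j_p})\|^2=\lambda^p\,\partial_{j_1}\cdots\partial_{j_p}\varphi(0).
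\end{align*}
Together with \eqref{eq:norms}, this gives
\begin{align*}
    \tr\big(\rho_pR^{\otimes p}\big)=\frac1{p!}\sum_{j_1,\dots,j_p}q_{j_1}\cdots q_{j_p}\,\partial_{j_1}\cdots\partial_{j_p}\varphi(0),
\end{align*}
which is the part of $\varphi(q)$ of degree $p$. Summing over $p$ shows that $\zeta(R)=\sum_p\tr(\rho_pR^{\otimes p})$ for all $R\prec I$. Finally, $\sum_p\tr\rho_p=\lim_{\theta\uparrow1}\zeta(\theta I)\le E$. Letting $\delta\to0$ in \eqref{eq:slope} proves the theorem. \hfill\IEEEQED

\section{Proof of Th.~\ref{thm:graph}}
\label{app:graph}

Let $u_1,\dots,u_d$ be the standard basis. The quality $R_j$ of receiver $j$ is the diagonal matrix with ones at the neighbors of $j$ and zeros elsewhere.

\textit{Achievability.} Given a fractional clique cover with weights $y_C$, use the tensors $\sqrt{E_0y_C}\bigotimes_{i\in C}u_i$. Then $\xi(R)=E_0\sum_Cy_C\prod_{i\in C}R_{ii}$. The matrix $\nabla\xi(R_j)$ is diagonal, and its $j$th entry is $E_0\sum_{C\ni j}y_C\ge E_0$. By Lem.~\ref{lem:scheme} with one step of \eqref{eq:recursion}, the energy $E_0\sum_Cy_C$ is achievable.

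\textit{Converse.} Let $E$ be achievable. Both \eqref{eq:slope} and Lem.~\ref{lem:series} hold for noiseless SI. The profile gives $a(R_j,u_j)\ge E_0$, so
\begin{align*}
    \zeta(R_j+\delta u_ju_j^\dagger)-\zeta(R_j)\ge\delta E_0.
\end{align*}
Say that $\alpha$ \emph{serves} $j$ if $\alpha_j=1$ and every other $i$ with $\alpha_i\ne0$ is a neighbor of $j$. By \eqref{eq:series}, the left side is at most $\delta\sum_{\alpha\text{ serves }j}c_\alpha+\delta^2E$. Hence $\sum_{\alpha\text{ serves }j}c_\alpha\ge E_0$ for every $j$. The vertices served by one $\alpha$ form a clique. The weights $c_\alpha/E_0$ thus define a fractional clique cover, and $E\ge\bar\chi_f(\cG)E_0$.

\textit{The gap.} We use a standard orthogonality graph. Write $d=2^{n-1}$ with $n$ odd. The vertices are the vectors of odd weight in $\mathbb F_2^n$, and distinct $x,y$ are adjacent if $x\cdot y=1$.

If a clique contains $x_0$, the vectors $x+x_0$ with $x$ in the clique are orthogonal to themselves and to each other. They span a subspace of dimension at most $(n-1)/2$. Every clique therefore has at most $\sqrt d$ vertices, and $\bar\chi_f(\cG)\ge\sqrt d$.

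If $Q$ is known, quantize each source coordinate at rate $\frac12\log(1+E_0Q)$. A receiver can compute the quantization indices of its neighbors. For each bit position, let $b_y$ be the bit of vertex $y$, and send the $n$ bits $\sum_yb_y\,y$. Receiver $x$ takes the inner product with $x$, subtracts the bits of its neighbors, and obtains $b_x$. The capacity is $EQ/2$ per source vector, so energy $n\log(1+E_0Q)/Q\le(1+\log_2d)E_0$ suffices. \hfill\IEEEQED

\section{Proof of Th.~\ref{thm:range}}
\label{app:range}

Scaling the signal rescales $Q$, so we may take $E_0=1$. The substitution $u=\cF_L(Q)$ gives
\begin{align}
\label{eq:cL}
    \max_{Q>0}\frac{1-\cF_L(Q)}Q=\max_{0<u<1}u^{1/L}(1-u)^{1-1/L}=c_L .
\end{align}

\textit{Lower bound.} This is a bound of the Heegard--Berger type \cite{HB}. Assume $T>1$, fix $Q$, and put $s_i=T^{-i/n}$ for $0\le i\le n$. Lem.~\ref{lem:increment} with $x=1$, $K=s_i$ and $\delta=(s_i-s_{i+1})/s_i^2$ gives
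\begin{align*}
    \iota(1-s_i,Q)-\iota(1-s_{i+1},Q)\ge\big(1-T^{-1/n}\big)\Big(1-\frac{\Sigma(1-s_i,Q)}{s_i}\Big).
\end{align*}
The left sides, for $0\le i<n$, add up to at most $Q$ times the energy. So an achievable $E$ satisfies $QE\ge n(1-T^{-1/n})(1-\cF_L(Q))$. Let $n\to\infty$, and choose the maximizer in \eqref{eq:cL}.

\textit{Upper bound.} Put $B=T/c_L^L$ and
\begin{align*}
    \psi(y)=\frac{1+y^{1/L-1}}{1+y},\qquad\xi(q)=c_LB\int_0^q\psi\big(B(1-z)\big)\,dz .
\end{align*}
Both $(1-z)^{1/L-1}$ and $1/(1+B-Bz)$ are power series in $z$ with non-negative coefficients, and
\begin{align*}
    \xi(1)=c_L\int_0^B\psi(y)\,dy\le c_L\Big[\log(1+B)+\frac\pi{\sin(\pi/L)}\Big].
\end{align*}
Hence $\xi$ is admissible. Checking $y\le1$ and $y\ge1$ separately gives $y\psi(y)\ge\min\{1,y^{1/L}\}$, so
\begin{align}
\label{eq:dominate}
    D\,\xi'(1-D)\ge\min\big\{c_L,(TD)^{1/L}\big\},\qquad0<D\le1 .
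\end{align}

Fix $Q>0$ and $s\in[1/T,1]$. The recursion \eqref{eq:recursion} reads $1/\Sigma^{(j+1)}=1/s+Q\xi'(1-\Sigma^{(j)})$. Since $\xi'$ is positive and increasing, $\Sigma^{(j)}$ decreases to a limit $D<s$. By Lem.~\ref{lem:scheme}, it suffices to show that $D\le s\cF_L(Q)$, and we may assume $D>0$.

Put $u=D/s$, so that $0<u<1$ and $u\le TD$. The fixed-point equation, \eqref{eq:dominate} and \eqref{eq:cL} give
\begin{align*}
    1-u=QD\,\xi'(1-D)\ge Q\,u^{1/L}(1-u)^{1-1/L}.
\end{align*}
Therefore $(1-u)/u\ge Q^L$, which is $u\le\cF_L(Q)$. \hfill\IEEEQED

\end{document}
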